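# Multiscale Target Q-learning: The Minimax Horizon Dependence of Linear MDPs from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear features can succeed on one off-policy trajectory when the MDP has zero inherent Bellman error (ZIBEL). Agarwal et al. (2021) showed that $\tilde O(\kappa WH^5/\epsilon^2+\kappa\tau H)$ transitions suffice to estimate $Q^*$ within $\epsilon$. Here $H=1/(1-\gamma)$, $\tau$ is the mixing time, $1/\kappa$ bounds the feature covariance from below, and $W=O(d)$ measures the complexity of the features. Under the same assumptions, and at every accuracy, we replace the leading term by

$$\frac{1}{\epsilon^2}\min\{\kappa WH^4,\ \kappa^2H^3,\ \kappa^3\tau H^2\}.$$

Our algorithm also returns an $\epsilon$-optimal policy, stores $\tilde O(d)$ numbers and has no replay buffer. Three-state linear MDPs show that all three regimes are unavoidable. With data reuse we determine the whole minimax sample complexity up to logarithms, including the mixing cost, whenever $\epsilon\le\sqrt H$ or $H\ge\kappa\tau$.

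## 1 Introduction

A reinforcement learner often has to work from a single stream of experience produced by a policy it does not control. With linear function approximation, ordinary Q-learning can diverge on such data (Baird, 1995). Agarwal et al. (2021) stabilized it with frozen targets and reverse experience replay. Their main theorem gives a finite-sample guarantee for the resulting method, Q-Rex, in ZIBEL MDPs.

That guarantee grows as $H^5$. Each of about $H$ regressions has noise of size $H$ and must reach accuracy $\epsilon/H$. Variance reduction suggests that one factor of $H$ can be saved, leaving $H^4$.

We show that $H^4$ is the right answer only for short horizons. On a stationary trajectory, the average conditional variance of the optimal value is $O(H)$, whatever the behaviour policy. Moreover, mixing and feature coverage force $Q^*$ to lie within $\tilde O(\kappa\tau)$ of a constant. The exponent of $H$ therefore falls from four to three, and then to two (Table 1). We attain these rates with Q-MuST, a form of Q-learning with multiscale targets, and prove matching lower bounds.

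| Result | Horizon | Leading term |
|---|---|---|
| Agarwal et al. (2021), Theorem 1 | any | $\kappa WH^5/\epsilon^2$ |
| This work, Theorem 1 | $H\le\kappa/W$ | $\kappa WH^4/\epsilon^2$ |
| This work, Theorem 1 | $\kappa/W\le H\le\kappa\tau$ | $\kappa^2H^3/\epsilon^2$ |
| This work, Theorem 1 | $H\ge\kappa\tau$ | $\kappa^3\tau H^2/\epsilon^2$ |

*Table 1: Transitions needed in ZIBEL MDPs, ignoring logarithms. Theorem 3 matches the last three rows.*

**Organization.** Sections 2 and 3 give the model and the algorithm. Section 4 states the theorems, and Section 5 explains the argument. Complete proofs are in the appendix.

### 1.1 Related Works

**Linear function approximation.** Jiang, Li and Xue (2024) relax the step-size restriction of Q-Rex but keep its variance term. Chen, Clarke and Maguluri (2022) allow misspecification. In our notation their bound needs about $\kappa^3\tau H^4/\epsilon^2$ transitions per target update. Wang (2026) obtains stability from nonexpansive architectures. Yin et al. (2022) and Xiong et al. (2022) give variance-dependent bounds for finite-horizon linear MDPs with episodic data. Our regression analysis adapts the coupling and the telescoping martingale argument of Agarwal et al. (2021, Theorem 4), which follow Jain et al. (2021).

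**Tabular MDPs.** The $H^3$ rate and the total-variance argument are due to Azar, Munos and Kappen (2013). Variance reduction attains this rate (Sidford et al., 2018; Wainwright, 2019), also on a trajectory (Li et al., 2020). We do not improve these tabular results in general. Bartlett and Tewari (2009) bound the span of the optimal bias by the diameter. Zurek and Chen (2024) exploit a bounded span through a suitably chosen discount factor, as we do.

**Multiscale estimation.** The closest technical work is Chen, Lu and Zhang (2026), on tabular MDPs with a simulator. They estimate value differences on dyadic intervals and bound their variances through one-sided Bellman inequalities. We use both ideas. However, they control their iterates by coordinatewise truncation, which leaves the function class on which ZIBEL holds. We replace truncation by a Mann-type average. Its analysis combines a transport comparison, in the spirit of Bravo and Cominetti (2018), with the doubling argument behind Marchaud's inequality.

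## 2 Problem Setting

**Markov decision process.** Write $x=(s,a)$. Given the past, the reward $r_t\in[0,1]$ and next state $s_{t+1}$ have a joint law depending only on $x_t$. The mean reward is $R(x_t)$ and the transition kernel is $P$. Actions follow a fixed randomized policy $\pi$, so $(x_t)$ is a Markov chain with kernel $P^\pi$ and an arbitrary start. We take $H=1/(1-\gamma)\ge2$.

**Features.** For a known map $\phi$ into $\mathbb R^d$, let

$$Q_w(x)=\langle\phi(x),w\rangle,\qquad V_w(s)=\max_aQ_w(s,a),\qquad \|w\|_\phi=\|Q_w\|_\infty .$$

As usual, maxima are assumed to be attained and all functions to be measurable. Let $\mathcal N(t)$ be the Euclidean $t$-covering number of the feature set, and put

$$C_\Phi=\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt,\qquad W=1+C_\Phi^2 .$$

**Objective.** Call $\hat Q$ an *$\epsilon$-solution* if $\|\hat Q-Q^*\|_\infty\le\epsilon$ and its greedy policy $\hat\pi$ satisfies $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$. Throughout, $0<\epsilon\le H$, $\rho=\epsilon/H$ and $0<\delta<1/2$. The letters $C,c$ denote universal constants. The notation $\tilde O$ hides powers of $\log(e\kappa\tau/(\rho\delta))$.

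### 2.1 Assumptions

**Assumption 1 (ZIBEL).** $\|\phi(x)\|_2\le1$, and for each $w$ there is a vector $Tw$ with $Q_{Tw}=R+\gamma PV_w$.

This covers linear MDPs, in which $R(x)$ and $P(\cdot|x)$ are linear in $\phi(x)$.

**Assumption 2.** $P^\pi$ has a stationary law $\mu$, and $\sup_x\mathsf{TV}((P^\pi)^\tau(x,\cdot),\mu)\le1/4$ for an integer $\tau\ge1$.

The distance after $j\tau$ steps is then at most $2^{-j}$. The mixing assumption of Agarwal et al. implies ours with $\tau=\lceil\tau_{\mathsf{mix}}\log(4C_{\mathsf{mix}})\rceil$.

**Assumption 3.** $\mathbb E_\mu\phi\phi^\top\succeq I/\kappa$.

These assumptions give $d\le\kappa$, $W\le Cd$ and $\|w\|_\phi\le\|w\|_2\le\sqrt\kappa\|w\|_\phi$. The map $T$ is a $\gamma$-contraction in $\|\cdot\|_\phi$, and its fixed point $w^*$ represents $Q^*$.

Set $w_R=T(0)$ and $\mathcal Pw=(Tw-w_R)/\gamma$, so that $Q_{w_R}=R$ and $Q_{\mathcal Pw}=PV_w$. Thus $\mathcal P$ is nonexpansive, $\mathcal P0=0$, and Assumption 1 holds for every discount factor. Like Q-Rex, our algorithm is given upper bounds on $\kappa$, $\tau$ and $W$.

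## 3 Our Algorithm

**Regression.** Fix a target $f(r,s')$ and write $\phi_t=\phi(x_t)$. A *run* with parameters $(J,B,u)$ starts from $\hat v_0=0$. For $j=1,\dots,J$, it skips $u$ transitions, reads a block $I_j$ of $B$ transitions, and sets

$$\hat v_j=\hat v_{j-1}+\frac1B\sum_{t\in I_j}\phi_t\big(f(r_t,s_{t+1})-\langle\phi_t,\hat v_{j-1}\rangle\big).$$

The sum is accumulated as the data arrive, and the output is $\hat v_J$.

The subroutine $\mathrm{Reg}(f)$ receives a bound $b$ on $|f|$, a variance bound $\sigma^2$, an accuracy $\alpha\le b$ and a failure probability $\delta'<1/2$. It uses the cheaper of two options.

- **Option I.** Make one run with
$$J=\Big\lceil C\kappa\log\frac{\kappa b}{\alpha\delta'}\Big\rceil,\quad u=\tau\Big\lceil\log_2\frac{3J}{\delta'}\Big\rceil,\quad B=\Big\lceil \frac{Cb^2(W+\log(1/\delta'))}{\alpha^2}\Big\rceil .$$
- **Option II.** Make $\lceil8\log(1/\delta')\rceil$ consecutive runs with
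$$J=\Big\lceil C\kappa\log\frac{2\kappa b}{\alpha}\Big\rceil,\quad u=\tau\lceil\log_2 16J\rceil,\quad B=\Big\lceil \frac{C\min\{db^2,J\sigma^2\}}{\alpha^2}\Big\rceil .$$
Return their *median*: the output about which the smallest Euclidean ball contains more than half of the outputs (Hsu and Sabato, 2016).

**Multiscale targets.** Define a working horizon and its Bellman operator by

$$D=4\kappa\tau\lceil\log_2 4\kappa\rceil,\quad \bar H=\min\{H,8D/\rho\},\quad \bar\gamma=1-1/\bar H,\quad F(w)=w_R+\bar\gamma\mathcal Pw .$$

Let $\bar w$ be the fixed point of $F$, and set

$$L=\lceil\log_2\bar H\rceil,\quad M=2^L,\quad \nu=\frac1{8\bar HL},\quad\theta=1-\nu,\quad c_i=\frac{2^{-i}}{1-2^{-L}} .$$

Let $K$ be the least integer with $144L^2\theta^K\le\rho/12$.

> **Algorithm 1 (Q-MuST).** Start from $z_0^1=\dots=z_0^L=0$, and write $w_k=\sum_{i=1}^Lc_iz_k^i$. For $k=0,\dots,K-1$:
>
> 1. If $M$ divides $k$ (a *root*), set $y_k=\mathrm{Reg}\big(r+\bar\gamma V_{w_k}(s')\big)$.
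> 2. Otherwise let $m$, the *level* of $k$, be the largest power of two dividing $k$. Set $y_k=y_{k-m}+\mathrm{Reg}\big(\bar\gamma V_{w_k}(s')-\bar\gamma V_{w_{k-m}}(s')\big)$.
> 3. Set $z^i_{k+1}=(1-2^{-i})z_k^i+2^{-i}y_k$ for each $i$.
>
> Return $\hat Q=Q_{w_K}+H(\gamma-\bar\gamma)Q_{w_K}(x_1)$.

Call $k$ uses fresh transitions, $\alpha_k=\theta^k/(4L)$, $\delta'=\delta/K$, and

$$\begin{aligned}\text{at a root:}\quad&b_k=5\bar H,&&\sigma_k^2=C\big(\min\{\bar H,D\}+L^2\bar H\theta^k\big);\\ \text{at level }m:\quad&b_k=61Lm\theta^k,&&\sigma_k^2=1200L^2b_k.\end{aligned}\tag{1}$$

After step $k$, only the averages $z^i$ and the pairs $(w_j,y_j)$ with $j=2^i\lfloor k/2^i\rfloor$, $0\le i\le L$, are retained. A transition costs $O(d)$ arithmetic operations and at most two maximizations over actions.

## 4 Main Results

Define

$$\Lambda(W)=\frac{\kappa H^2}{\epsilon^2}\min\{WH^2,\ \kappa H,\ \kappa^2\tau\}.$$

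**Theorem 1 (ZIBEL/linear MDP).** Under Assumptions 1–3, Q-MuST returns an $\epsilon$-solution with probability at least $1-\delta$. It stores $\tilde O(d)$ real numbers and reads

$$\tilde O\big(\Lambda(W)+\kappa\tau\min\{H,\kappa\tau/\rho\}\big)$$

transitions.

Keeping the data gives other bounds on the second term.

**Theorem 2 (Data reuse).** Under Assumptions 1–3, variants of Q-MuST that store transitions return an $\epsilon$-solution with probability at least $1-\delta$ from

$$\text{(a)}\ \ \tilde O\big(\Lambda(d)+d\kappa\tau\big)\qquad\text{or}\qquad\text{(b)}\ \ \tilde O\big(\Lambda(d)+\kappa\tau+\kappa dH^2\big)$$

transitions.

**Theorem 3 (Lower bound).** Let $d\ge4$, $\kappa\ge\max\{d,200\}$, $\tau\ge12$, $H\ge2$ and $\epsilon\le H/400$. Consider all linear MDPs of dimension at most $d$, with behaviour policies, that satisfy Assumptions 1–3. Suppose a learner sees $N$ transitions of the stationary trajectory and, on every such instance, estimates $Q^*$ within $\epsilon$ with probability at least $2/3$. Then

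$$N\ge c\,\big(\Lambda(d)+\kappa\tau\big).$$

The same holds for a learner that outputs a deterministic $\epsilon$-optimal policy.

**Corollary 1.** In the range of Theorem 3, suppose that $H\ge\kappa\tau$ or $\epsilon^2\le\kappa H/d$. Then both tasks, in both linear and ZIBEL MDPs, have minimax sample complexity $\tilde\Theta(\Lambda(d)+\kappa\tau)$.

*Proof.* If $H\ge\kappa\tau$, then $\Lambda(d)=\kappa^3\tau/\rho^2\ge d\kappa\tau$, so Theorem 2(a) matches Theorem 3. Otherwise $\epsilon^2\le\min\{H^2,\kappa H/d\}$ gives $\Lambda(d)\ge\kappa dH^2$, so Theorem 2(b) matches it. ∎

**Remarks.**

1. Up to logarithms, Theorem 1 improves the leading term of Agarwal et al. by a factor of at least $H$, and its second term is never larger than theirs.
2. By Theorem 2(a), $\tilde O(\kappa^3\tau/\rho^2)$ transitions give normalized accuracy $\rho$ at every horizon. Even the logarithms are free of $H$.
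3. Corollary 1 includes every $\epsilon\le\sqrt H$ in that range, because $d\le\kappa$.
4. Since $W\le Cd$, Theorem 3 shows that $\Lambda(W)$ is optimal over feature maps with a given bound on $W$. Particular feature maps may be easier.

## 5 Overview of the Analysis

(1) If $w$ nearly solves the Bellman equation, no action raises $V_w$ much in expectation. Under stationarity the total drift is zero, so the downward drift is small as well. Conditional variances are therefore linear in the size of the target, where the naive bound is quadratic (Lemma 1). The same observation bounds the span of $Q^*$ (Lemma 2).

(2) A regression costs $\tilde O(\kappa\tau+\kappa\min\{Wb^2,\kappa\sigma^2\}/\alpha^2)$ transitions (Lemmas 3 and 4). Freezing the iterate within a block supplies the martingale structure that Q-Rex obtains by reversal.

(3) Step (1) needs small Bellman residuals at every iterate. Ordinary value iteration can amplify evaluation errors in the residual by a factor of order $\bar H$. Our averaging limits this factor to $O(\log^2\bar H)$ and keeps successive iterates close (Lemma 5).

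(4) Apart from mixing, a call at level $m$ then costs $\tilde O(\kappa^2m/\rho)$. Such calls occur at most once in $m$ steps, so every level fits within the same budget.

## 6 Discussion

The horizon dependence of single-trajectory learning changes at $H\approx\kappa/d$ and again at $H\approx\kappa\tau$. One gap remains. When $H<\kappa\tau$ and $\epsilon^2>\kappa H/d$, we determine the additive mixing term only up to a factor of $d$. We also do not know whether $\tilde O(d)$ memory is compatible with the additive term $\kappa\tau$, or how the three regimes behave under misspecification.

## References

- N. Agarwal, S. Chaudhuri, P. Jain, D. Nagaraj, P. Netrapalli (2021). Online target Q-learning with reverse experience replay. arXiv:2110.08440.
- M. Azar, R. Munos, H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
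- L. Baird (1995). Residual algorithms. *ICML*.
- P. Bartlett, A. Tewari (2009). REGAL. *UAI*.
- M. Bravo, R. Cominetti (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.*
- Zaiwei Chen, J.-P. Clarke, S. Maguluri (2022). Target network and truncation overcome the deadly triad in Q-learning. arXiv:2203.02628.
- Zijun Chen, C. Lu, Z. Zhang (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- D. Hsu, S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli (2021). Streaming linear system identification with reverse experience replay. *NeurIPS*.
- N. Jiang, J. Li, Y. Xue (2024). A tighter convergence proof of reverse experience replay. arXiv:2408.16999.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen (2020). Sample complexity of asynchronous Q-learning. arXiv:2006.03041.
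- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. Wainwright (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- S. Wang (2026). Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- W. Xiong et al. (2022). Nearly minimax optimal offline reinforcement learning with linear function approximation. arXiv:2205.15512.
- M. Yin, Y. Duan, M. Wang, Y.-X. Wang (2022). Near-optimal offline reinforcement learning with linear representation. arXiv:2203.05804.
- M. Zurek, Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477.

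## A Coupled Process

Take $u=\tau\lceil\log_2(J/\delta_0)\rceil$ in a run. Given everything before a gap, the first pair of the next block has law within $\delta_0/J$ of $\mu$ in total variation. Couple the blocks one at a time. Conditionally on the history before the run, they then equal $J$ independent stationary blocks with probability at least $1-\delta_0$.

## B Basic Structural Lemmas

Define the drift $\beta(w)=\|\mathcal Pw-w\|_\phi$. For bounded $U$ on the state space, let $\mathsf{Var}_\mu(U)=\mathbb E_{x\sim\mu}\mathrm{Var}_{s'\sim P(\cdot|x)}U(s')$.

**Lemma 1.** For all $w,w'$ and every real $c_0$,

$$\mathsf{Var}_\mu(V_w-V_{w'})\le4\|w-w'\|_\phi\big(\beta(w)+\beta(w')\big),\qquad \mathsf{Var}_\mu(V_w)\le4\|Q_w-c_0\|_\infty\,\beta(w).$$

*Proof.* Let $x=(s,a)\sim\mu$ and $s'\sim P(\cdot|x)$. Since $s$ and $s'$ have the same law, $g_w=V_w(s)-PV_w(x)$ has mean zero. Also $g_w\ge Q_w(x)-PV_w(x)\ge-\beta(w)$. Hence $\mathbb E|g_w|\le2\beta(w)$. For bounded $U$, stationarity gives

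$$\mathsf{Var}_\mu(U)=\mathbb E\big[U(s)^2-(PU(x))^2\big]\le2\|U\|_\infty\,\mathbb E|U(s)-PU(x)|.$$

Apply this to $V_w-V_{w'}$ and to $V_w-c_0$. ∎

**Lemma 2.** For every discount factor, $\beta(w^*)\le1$ and $\|Q^*-\mathbb E_\mu Q^*\|_\infty\le D$. Consequently $\mathsf{Var}_\mu(V^*)\le4\min\{H,D\}$.

*Proof.* The first claim holds because $PV^*-Q^*=(1-\gamma)PV^*-R\in[-1,1]$. Next,
$$\|w\|_\phi^2\le\|w\|_2^2\le\kappa\,\mathbb E_\mu Q_w^2\le\kappa\|w\|_\phi\,\mathbb E_\mu|Q_w|,$$
so

$$\|w\|_\phi\le\kappa\,\mathbb E_\mu|Q_w|.\tag{2}$$

If $\mathbb E_\mu R=0$, then (2) gives $R\equiv0$ and the lemma is trivial. Assume $\mathbb E_\mu R>0$.

We first show that constant functions are linear in $\phi$. For any $v$, the sequence $v_k=\mathcal P^kv$ is bounded and satisfies $Q_{v_{k+t}}\ge(P^\pi)^tQ_{v_k}$. Therefore $\mathbb E_\mu Q_{v_k}$ increases to a limit $m(v)\ge\mathbb E_\mu Q_v$. By mixing, $(P^\pi)^tQ_{v_k}\to\mathbb E_\mu Q_{v_k}$ uniformly as $t\to\infty$. Any subsequential limit $v_\infty$ thus satisfies

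$$Q_{v_\infty}\ge m(v)\ \text{ everywhere},\qquad\mathbb E_\mu Q_{v_\infty}=m(v).$$

Taking $v=w_R$ and dividing the limit by $m(w_R)>0$ gives $h$ with $Q_h\ge1$ and $\mathbb E_\mu Q_h=1$. Now take $v=-h$. Then $Q_{v_\infty}\ge m(-h)\ge-1$. But $Q_v\le-1$, and $\mathcal P$ preserves this inequality. So $Q_{v_\infty}\equiv-1$.

It follows that (2) applies to $f=Q^*-\mathbb E_\mu Q^*$. The function $f-P^\pi f\ge Q^*-PV^*\ge-1$ has mean zero, so its $L^1(\mu)$ norm is at most $2$. Since $P^\pi$ is nonexpansive on $L^1(\mu)$, we get $\mathbb E_\mu|f-(P^\pi)^tf|\le2t$.

For $t=\tau\lceil\log_24\kappa\rceil$, mixing gives $\|(P^\pi)^tf\|_\infty\le\|f\|_\infty/(2\kappa)$. By (2), $\|f\|_\infty\le2\kappa t+\|f\|_\infty/2$, that is, $\|f\|_\infty\le D$. The variance bound follows from Lemma 1 with $c_0=0$ or $c_0=\mathbb E_\mu Q^*$. ∎

## C Bounding the Bias and Variance Terms

Call a target $f$ *valid* for $(v,b,\sigma^2)$ if

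$$|f|\le b,\qquad \mathbb E[f(r_t,s_{t+1})\mid x_t]=Q_v(x_t),\qquad \mathbb E_{x_t\sim\mu}\mathrm{Var}\big(f(r_t,s_{t+1})\mid x_t\big)\le\sigma^2 .$$

Let $\xi_t=f(r_t,s_{t+1})-Q_v(x_t)$, $A_j=\frac1B\sum_{t\in I_j}\phi_t\phi_t^\top$ and $\Pi_j=(I-A_J)\cdots(I-A_{j+1})$, with $\Pi_J=I$. Unrolling a run gives

$$\hat v_J-v=-\Pi_0v+Z(f),\qquad Z(f)=\frac1B\sum_{j=1}^J\sum_{t\in I_j}\Pi_j\phi_t\xi_t.\tag{3}$$

The map $Z$ is linear in $f$. Since $0\preceq A_j\preceq I$, we always have $\|Z(f)\|_2\le2J\|f\|_\infty$.

**Lemma 3.** For independent stationary blocks and a fixed valid target:

1. $\mathbb E\|\Pi_0\|_F^2\le de^{-J/\kappa}$.
2. $\mathbb E\exp\langle y,Z(f)\rangle\le\exp(b^2\|y\|_2^2/(2B))$ for every $y$.
3. $\mathbb E\|Z(f)\|_2^2\le\min\{db^2,J\sigma^2\}/B$.

*Proof.* We have $(I-A_j)^2\preceq I-A_j$, whose mean is at most $(1-1/\kappa)I$. Independence gives item 1.

Reveal the blocks in the order $J,\dots,1$, and each block in time order. Once $x_t$ is revealed, $\Pi_j\phi_t$ is known, while $\xi_t$ is conditionally centred and lies in an interval of length $2b$. So $Z(f)$ is a martingale sum. Put $y_j=\Pi_j^\top y$, so that $y_{j-1}=(I-A_j)y_j$. The squared coefficients of $\langle y,Z(f)\rangle$ sum to

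$$\frac1B\sum_jy_j^\top A_jy_j\le\frac1B\sum_j\big(\|y_j\|_2^2-\|y_{j-1}\|_2^2\big)\le\frac{\|y\|_2^2}B .$$

The exponential supermartingale from Hoeffding's lemma gives item 2. In particular, each coordinate of $Z(f)$ has variance at most $b^2/B$. Orthogonality of the $JB$ increments also gives $\mathbb E\|Z(f)\|_2^2\le J\sigma^2/B$. This proves item 3. ∎

**Lemma 4.** Suppose $f$ is determined by the past and is valid. Under either option, $\|\mathrm{Reg}(f)-v\|_\phi\le\alpha$ with conditional probability at least $1-\delta'$.

*Proof.* Note that $\|v\|_2\le\sqrt\kappa\,b$.

In Option I, the coupling of Appendix A fails with probability at most $\delta'/3$. By Lemma 3(1) and Markov's inequality, so does the bound $\|\Pi_0v\|_2\le\alpha/2$.

For the noise we use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). If a process indexed by the feature set has increments of sub-Gaussian norm at most $a\|\phi-\phi'\|_2$, its oscillation is at most $Ca(C_\Phi+t)$ with probability at least $1-2e^{-t^2}$. By Lemma 3(2), this applies to $\langle\phi,Z(f)\rangle$ with $a=Cb/\sqrt B$. Adding the tail bound at one fixed feature gives

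$$\|Z(f)\|_\phi\le Cb\sqrt{(W+\log(1/\delta'))/B}\le\alpha/2$$

except with probability $\delta'/3$.

In Option II, the coupling, Lemma 3(1,3) and Markov's inequality put each output within Euclidean distance $\alpha/3$ of $v$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the outputs have this property except with probability $\delta'$. The ball defining the median then has radius at most $2\alpha/3$ and contains one of them. So the median is within $\alpha$ of $v$. ∎

For the calls in Algorithm 1, the cheaper option reads

$$\tilde O\big(\kappa\tau+\kappa\min\{Wb^2,\kappa\sigma^2\}/\alpha^2\big)\tag{4}$$

transitions.

## D Stability of Multiscale Targets

The next lemma holds in any normed space. It uses only that $F$ is a $\bar\gamma$-contraction with fixed point $\bar w$, that $\|F(0)\|\le1$, and that $\bar H\ge2$.

**Lemma 5.** Let the averages evolve as in step 3 of Algorithm 1. If $\|y_k-F(w_k)\|\le\theta^k$ for $0\le k<n$, then, with $w_{-1}=0$,

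$$\|w_n-\bar w\|\le3\bar H\theta^n,\qquad\|w_n-w_{n-1}\|\le45L\theta^n,\qquad\|F(w_n)-w_n\|\le144L^2\theta^n .$$

*Proof.* The conclusions do not involve $y_n$, so set $y_n=F(w_n)$. Set $w_k=y_k=0$ for $k<0$. For every integer $k\le n$ we then have $\|y_k-F(w_k)\|\le\theta^k$ and

$$w_k=\sum_{j\ge1}p_jy_{k-j},\qquad p_j=\sum_{i=1}^Lc_i2^{-i}(1-2^{-i})^{j-1}.$$

The $p_j$ decrease and sum to one. Since $\nu M\le1/4$ and $1\le2^ic_i\le2$,

$$S:=\sum_{j}p_j\theta^{-j}=\sum_i\frac{c_i}{1-\nu2^i}\le1+4\nu L=1+\frac1{2\bar H}.$$

Hence $S\le5/4$ and $\bar\gamma S\le1-1/(2\bar H)$. Also $\theta^{-M}\le4/3$.

*Distance.* The finite number $a=\sup_{k\le n}\theta^{-k}\|w_k-\bar w\|$ satisfies $a\le S(\bar\gamma a+1)$. Thus $a\le2\bar HS\le3\bar H$.

*Increments.* Define the finite numbers

$$a_m=\sup_{k\le n}\theta^{-k}\|w_k-w_{k-m}\|,\qquad g_m=\sup_{k\le n}\theta^{-k}\|y_k-y_{k-m}\|.$$

For $m\le M$,

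$$a_m\le Sg_m,\qquad g_m\le\bar\gamma a_m+1+\theta^{-m}\le\bar\gamma a_m+5/2.\tag{5}$$

In particular $g_M\le5\bar H\le5M$.

Let $m\le M/2$ be a power of two, and put $\Delta_j=y_{k-j}-y_{k-j-m}$. Then

$$w_k-w_{k-m}=\sum_{j\le m}p_{j+m}(\Delta_j+\Delta_{j+m})+\sum_{j\le m}(p_j-p_{j+m})\Delta_j+\sum_{j>2m}p_j\Delta_j .$$

All coefficients are nonnegative, and $\Delta_j+\Delta_{j+m}=y_{k-j}-y_{k-j-2m}$. With $q_m=\sum_{j\le m}p_{j+m}\theta^{-j}$, we obtain

$$a_m\le q_mg_{2m}+(S-q_m-\theta^{-m}q_m)g_m\le Sg_m-q_m(2g_m-g_{2m}).$$

Together with (5) and $\bar\gamma S\le1$, this gives $\bar\gamma q_m(2g_m-g_{2m})\le5/2$. The summand with $2^i=2m$ shows that $p_{2m}\ge1/(4em^2)$, so $q_m\ge1/(4em)$. As $\bar\gamma\ge1/2$,

$$\frac{g_m}m\le\frac{g_{2m}}{2m}+10e .$$

Summing over the $L$ scales yields $g_1\le10eL+5\le36L$. Hence $a_1\le45L$.

*Residual.* Finally,

$$\|y_n-w_n\|\le\sum_jp_j\|y_n-y_{n-j}\|\le g_1\theta^n\sum_jp_j\frac{\theta^{-j}-1}{\nu}=g_1\theta^n\,\frac{S-1}\nu\le144L^2\theta^n.\qquad∎$$

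## E Proof of Theorem 1

**Accuracy of the calls.** Say that call $k$ succeeds if its error in $\|\cdot\|_\phi$ is at most $\alpha_k$. The vector it estimates is $F(w_k)$ at a root and $F(w_k)-F(w_{k-m})$ at level $m$.

Each $y_j$ is a sum of at most $L+1$ outputs, with indices in $(j-M,j]$, whose estimands telescope to $F(w_j)$. If those calls succeed, then

$$\|y_j-F(w_j)\|_\phi\le(L+1)\cdot\frac43\cdot\frac{\theta^j}{4L}\le\frac23\theta^j.\tag{6}$$

Suppose all calls before $k$ succeed. Lemma 5 then applies to every $n\le k$. It gives $\|w_n\|_\phi\le4\bar H$ and, if $k$ has level $m$, $\|w_k-w_{k-m}\|_\phi\le60Lm\theta^k$. The identity

$$\mathcal Pw-w=(F(w)-w)-w_R+\mathcal Pw/\bar H$$

gives $\beta(w_n)\le144L^2+5\le149L^2$. By Lemma 1, a target at level $m$ is valid for the parameters (1).

At a root, the target is bounded by $5\bar H$. By Lemmas 1 and 2, its mean conditional variance is at most

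$$3\big[1+\mathsf{Var}_\mu(V_{\bar w})+\mathsf{Var}_\mu(V_{w_k}-V_{\bar w})\big]\le3\big[1+4\min\{\bar H,D\}+1800L^2\bar H\theta^k\big].$$

So it is valid too. By Lemma 4, the first failure occurs at $k$ with probability at most $\delta/K$. With probability at least $1-\delta$ all calls succeed, and Lemma 5 gives

$$\|F(w_K)-w_K\|_\phi\le\rho/12.\tag{7}$$

**Returning to horizon $H$.** Write $w=w_K$, and let $\mathcal T$ be the Bellman operator on functions with discount $\gamma$. Direct substitution gives

$$\mathcal T\hat Q-\hat Q=Q_{F(w)-w}+(\gamma-\bar\gamma)\big(PV_w-Q_w(x_1)\big).$$

The last term vanishes if $\bar H=H$. Otherwise $\bar H=8D/\rho$ and $0\le\gamma-\bar\gamma\le1/\bar H$. By (7), $\|w-\bar w\|_\phi\le\bar H\rho/12$, so Lemma 2 bounds the oscillation of $Q_w$ by $2D+\bar H\rho/6$. In both cases,

$$\|\mathcal T\hat Q-\hat Q\|_\infty\le\frac\rho{12}+\frac\rho4+\frac\rho6=\frac{\epsilon}{2H}.$$

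The evaluation operator of $\hat\pi$ agrees with $\mathcal T$ at $\hat Q$, and both are $\gamma$-contractions. So $\hat Q$ is within $\epsilon/2$ of both $Q^*$ and $Q^{\hat\pi}$. It is therefore an $\epsilon$-solution.

**Number of transitions.** We have $K=\tilde O(\bar H)$, $\theta^{-K}=\tilde O(1/\rho)$ and $\bar H\rho\le8\min\{H,D\}$. By (1) and (4), the $\tilde O(1)$ roots cost

$$\tilde O\Big(\kappa\tau+\frac\kappa{\rho^2}\min\big\{W\bar H^2,\ \kappa(\min\{\bar H,D\}+\bar H\rho)\big\}\Big)=\tilde O(\kappa\tau+\Lambda(W)).$$

There are at most $K/m$ calls at level $m$, each costing

$$\tilde O\big(\kappa\tau+\kappa\min\{Wm^2,\kappa m/\rho\}\big).\tag{8}$$

Over all levels, their total is

$$\tilde O\big(\kappa\tau\bar H+\kappa\min\{W\bar H^2,\kappa\bar H/\rho\}\big)=\tilde O(\kappa\tau\bar H+\Lambda(W)).$$

At most $O(L+\log(K/\delta))$ vectors are stored at once. ∎

## F Proof of Theorem 2

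In both parts it suffices to establish (7).

**(a) Reuse within a level.** Use Option II throughout, which replaces $W$ by $d$ in the costs. For each level $m\le\bar H/d$, record one segment of the trajectory in advance. Every call at that level reads a prefix of this segment. The remaining calls use fresh data.

Let $\eta=\theta^K/(20L)$ and

$$\mathcal G=\{w\in(\eta/\sqrt d)\mathbb Z^d:\|w\|_\phi\le5\bar H\},\qquad\text{so that}\quad\log|\mathcal G|=\tilde O(d).$$

In a call on recorded data, round $w_k$ and $w_{k-m}$ to their nearest points in $\mathcal G$, and use $\delta'=\delta/(K|\mathcal G|^2)$. Fix such a $k$. By Lemmas 1 and 4 and a union bound, except with probability $\delta/K$ the call is accurate simultaneously for all $w,w'\in\mathcal G$ with $\|w-w'\|_\phi\le b_k$ and drifts at most $150L^2$.

In the induction of Appendix E, rounding changes the distance, each drift and the estimand by at most $2\eta$. The rounded pair therefore belongs to this family. The bound (6) grows by at most $2L\eta\le\theta^j/10$ and stays below $\theta^j$. So the induction gives (7).

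The cost of Option II is linear in $\log(1/\delta')$. Level $m$ thus costs $\tilde O(\min\{d,\bar H/m\})$ times (8), with $W=d$. Summing and adding the roots gives $\tilde O(d\kappa\tau+\Lambda(d))$.

**(b) Reuse across all steps.** Record the data for $\lceil8\log(1/\delta)\rceil$ runs once. Let $\hat F(w)$ be the median of these runs for the target $r+\bar\gamma V_w(s')$. Replace steps 1 and 2 of Algorithm 1 by $y_k=\hat F(w_k)$. Take

$$\alpha=\frac{\theta^K}2,\quad J=\Big\lceil C\kappa\log\frac{\kappa\bar H}{\alpha}\Big\rceil,\quad u=\tau\lceil\log_216J\rceil,\quad\eta=\frac{\alpha}{27J},$$

$$B=\Big\lceil C\alpha^{-2}\min\big\{d\bar H^2,J\min\{\bar H,D\}\big\}+Cd\bar H^2\log(\bar H/\eta)\Big\rceil .$$

The total length is $\tilde O(\Lambda(d)+\kappa\tau+\kappa dH^2)$.

Let $\mathcal B=\{w:\|w-\bar w\|_\phi\le3\bar H\}$. We claim that, with probability at least $1-\delta$,

$$\|\hat F(w)-F(w)\|_2\le\alpha+\frac{\|w-\bar w\|_\phi}{6\bar H}\qquad\text{for all }w\in\mathcal B.\tag{9}$$

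By the median argument of Lemma 4, it suffices that each run satisfies (9), with its right side divided by three, with conditional probability at least $3/4$. The coupling fails with probability at most $1/16$. By (3), the error of a run is

$$-\Pi_0F(w)+Z(r+\bar\gamma V_{\bar w})+\bar\gamma Z(V_w-V_{\bar w}).$$

On $\mathcal B$ we have $\|F(w)\|_2\le4\sqrt\kappa\bar H$. Lemmas 2 and 3 and Markov's inequality bound each of the first two terms by $\alpha/9$, uniformly in $w$, with failure probability $1/16$ each.

For the third term, take an $\eta$-net of $\mathcal B$ in $\|\cdot\|_\phi$, of size at most $(1+6\bar H/\eta)^d$. Take also a $\frac12$-net of the Euclidean sphere, of size at most $5^d$. Lemma 3(2) and a union bound show that, except with probability $1/16$, all points $w'$ of the first net satisfy

$$\|Z(V_{w'}-V_{\bar w})\|_2\le C\|w'-\bar w\|_\phi\sqrt{d\log(\bar H/\eta)/B}\le\frac{\|w'-\bar w\|_\phi}{18\bar H}.$$

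Passing to an arbitrary $w\in\mathcal B$ adds at most $2J\eta+\eta\le\alpha/9$. This proves (9).

On this event, Lemma 5 shows inductively that $w_k\in\mathcal B$ and $\|y_k-F(w_k)\|_\phi\le\theta^K/2+\theta^k/2\le\theta^k$. Hence (7) holds. ∎

## G Proof of Theorem 3

### G.1 The Instances

Let $m_0=\min\{d-3,\lfloor\kappa/200\rfloor\}$, so that $m_0\ge\max\{1,d/400\}$. Fix an integer $1\le m\le m_0$ and a number $p$ with

$$\max\{3/\tau,1/(2H)\}\le p\le1/2.\tag{10}$$

Set

$$q=\frac{50m}\kappa\le\frac14,\qquad\lambda=\frac1H+qp,\qquad\Gamma=\frac{100\lambda\epsilon}H\le\frac\lambda4,\qquad\Delta=\frac\Gamma{\sqrt m}.$$

Then $\lambda\le5/8$ and $\lambda\le9p/4$, so $\Delta<p$.

Take a maximal subset of $\{\pm1\}^m$ with pairwise inner products at most $m/2$. It has at least two elements, and at least $e^{m/8}$ by maximality and Hoeffding's inequality. Form $n\ge e^{m/8}/4$ disjoint pairs from it. Each pair contributes one vector to $\mathcal C_0$ and one to $\mathcal C_1$, by a rule chosen in G.3. The unknown parameter is $\omega\in\mathcal C_0\cup\mathcal C_1$.

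There are three states $\mathsf o,\mathsf u,\mathsf g$. A pair $x$ leads to $\mathsf g$ with probability $\bar p(x)+\Delta\langle\psi(x),\omega\rangle$. Otherwise it *resets*, going to $\mathsf u$ with probability $q$ and to $\mathsf o$ with probability $1-q$. Rewards are deterministic.

| State | Action | $\bar p$ | $R$ | $\psi\in\mathbb R^m$ | Behaviour probability |
|---|---|---|---|---|---|
| $\mathsf o$ | wait | $0$ | $0$ | $0$ | $1$ |
| $\mathsf u$ | probe $(i,\pm)$ | $p$ | $1$ | $\pm e_i$ | $1/(2m)$ |
| $\mathsf g$ | stay | $1$ | $0$ | $0$ | $1-p$ |
| $\mathsf g$ | exit | $0$ | $0$ | $0$ | $p$ |
| $\mathsf g$ | safe | $1-\lambda+3\Gamma/4$ | $1$ | $0$ | $0$ |
| $\mathsf g$ | $a\in\mathcal C_1$ | $1-\lambda$ | $1$ | $a/\sqrt m$ | $0$ |

Duplicating actions gives a common action set. All transition probabilities lie in $[0,1]$. The MDP is linear in $\phi=\frac12(1,\bar p,R,\psi)\in\mathbb R^{m+3}$, and $\|\phi\|_2\le1$.

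Under the behaviour policy, every state resets with probability at least $p$. The distance to stationarity after $\tau$ steps is therefore at most $(1-p)^{\tau-1}\le1/4$. For every $\omega$, the states $\mathsf u$ and $\mathsf g$ each have stationary mass $q/(1+q)$. For $v=(v_1,v_2,v_3,v')$, the actions wait, stay and probe give

$$4\,\mathbb E_\mu Q_v^2\ge\frac{2q}5\Big[v_1^2+(v_1+v_2)^2+(v_1+pv_2+v_3)^2+\frac{\|v'\|_2^2}m\Big]\ge\frac{2q}{25m}\|v\|_2^2=\frac4\kappa\|v\|_2^2 .$$

The second inequality holds because $v_1^2,v_2^2,v_3^2$ are at most $1,2,2$ times the sum of the first three squares. Assumptions 1–3 follow.

### G.2 Separation of Values

Consider a policy that uses a probe with success probability $p+\Delta$, and at $\mathsf g$ uses a reward-one action with reset probability $\ell$. Let $V_0$ be its mean value after a reset, and let $G=V(\mathsf g)-V_0$. Then

$$V_0=q+\gamma V_0+\gamma q(p+\Delta)G,\qquad V(\mathsf g)=1+\gamma V(\mathsf g)-\gamma\ell G .$$

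Put $\lambda'=1/H+\gamma q(p+\Delta)\in[\lambda/2,2\lambda]$. Solving gives $G=(1-q)/(\lambda'+\gamma\ell)$ and

$$V(\mathsf g)=h(\ell):=H\Big(1-\frac{(1-q)\gamma\ell}{\lambda'+\gamma\ell}\Big).$$

Since $G>0$, the policy with the smallest available $\ell$ is greedy for its own value, hence optimal. The same reasoning applies after deleting the best action at $\mathsf g$. The function $h$ decreases, and on $[0,\lambda]$,

$$|h'(\ell)|\ge\frac{3H}8\,\frac{\lambda'}{(\lambda'+\lambda)^2}\ge\frac H{12\lambda}.$$

So a change of $\Gamma/4$ within this interval changes $h$ by more than $2\epsilon$.

If $\omega\in\mathcal C_1$, the best action is $\omega$, with $\ell=\lambda-\Gamma$, and the next best is safe, with $\ell=\lambda-3\Gamma/4$. If $\omega\in\mathcal C_0$, the best action is safe, and all other reward-one actions have $\ell\ge\lambda-\Gamma/2$.

An $\epsilon$-accurate estimate of $Q^*$ therefore reveals which set contains $\omega$. So does a deterministic $\epsilon$-optimal policy, which chooses safe exactly when $\omega\in\mathcal C_0$.

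### G.3 Indistinguishability

Let $\mathbb P_\omega$ be the law of the trajectory. It does not depend on how the pairs are split, because the behaviour policy never uses actions in $\mathcal C_1$. Let $\mathbb P_0$ be the law with $\omega=0$, and let $\mathcal L_\omega=d\mathbb P_\omega/d\mathbb P_0$.

The factor of $\mathcal L_\omega$ at time $t$ depends only on $x_t$ and on whether $s_{t+1}=\mathsf g$. It equals one unless $s_t=\mathsf u$. In that case its conditional second moment under $\mathbb P_0$ is $1+\Delta^2/(p(1-p))\le1+2\Delta^2/p$. Given $x_1,\dots,x_{t-1}$ and whether $s_t=\mathsf g$, the event $s_t=\mathsf u$ has probability at most $q$. Hence

$$\mathbb E_0\mathcal L_\omega^2\le e^\chi,\qquad\chi=2Nq\Delta^2/p .$$

We now use a soft-covering argument in the manner of Wyner (1975). Split each pair $\{\omega_j,\omega_j'\}$ by an independent fair coin. Let $\bar{\mathbb P}_i$ be the average of $\mathbb P_\omega$ over $\mathcal C_i$. By Cauchy–Schwarz and independence of the coins,

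$$\mathbb E\,\mathsf{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\le\frac1{2n}\Big(\sum_j\mathbb E_0(\mathcal L_{\omega_j}-\mathcal L_{\omega'_j})^2\Big)^{1/2}\le\sqrt{\frac{e^\chi-1}n}.$$

If $\chi\le m/512$, convexity gives $e^\chi-1\le e^{m/8}/64\le n/16$. Some split then has total variation at most $1/4$. For that split, no test identifies the set with probability $2/3$ on every instance. A successful learner must therefore have $\chi>m/512$. Writing $z=mp$, so that $\lambda=1/H+50z/\kappa$, this gives

$$N\ge c\,\frac{\kappa H^2}{\epsilon^2}\cdot\frac{z}{\lambda^2}\ge c'\,\frac{\kappa H^2}{\epsilon^2}\min\Big\{zH^2,\frac{\kappa^2}z\Big\}.$$

Choose $z$ as the point of $[3/\tau,m_0/2]$ nearest to $\kappa/H$, and set $m=\lceil2z\rceil\le m_0$ and $p=z/m$. If $z\le1/2$, then $p=z\ge\min\{\kappa/H,1/2\}$. Otherwise $1/4<p\le1/2$. In both cases (10) holds.

The last minimum equals $m_0H^2/2$, $\kappa H$ or $\kappa^2\tau/3$, according as $\kappa/H$ lies above, inside or below the interval. Thus $N\ge c\,\Lambda(d)$.

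### G.4 The Mixing Term

Now take two states $\mathsf o,\mathsf g$, with $p=3/\tau$ and $q=2/\kappa$. The only action at $\mathsf o$ and the action exit at $\mathsf g$ have feature $e_1$ and reward $1/2$. Both lead to $\mathsf g$ with probability $pq$ and to $\mathsf o$ otherwise. The action stay at $\mathsf g$ has feature $e_2$, remains at $\mathsf g$, and has unknown reward $\omega\in\{0,1\}$. The behaviour policy exits with probability $p$.

Assumption 2 holds as in G.1. The stationary mass of $\mathsf g$ is $q/(1+q-pq)$. So stay has mass between $1/\kappa$ and $q$, and Assumption 3 holds.

The value $V^*(\mathsf g)$ is $H$ or $H/2$ according to $\omega$, and the wrong action at $\mathsf g$ loses $H/2$. The two trajectories can be coupled to agree until they visit $\mathsf g$. For $N\le\kappa\tau/30$, such a visit has probability at most $q+Npq<1/4$. Hence a successful learner needs $N>\kappa\tau/30$. Together with G.3, this proves the theorem. ∎
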